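# The Cost of Trimming in Byzantine-Resilient Non-Bayesian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-Bayesian learning in a network of $n$ agents, up to $f$ of which are Byzantine. The known iterative rules protect themselves by discarding extreme messages. We ask how dense a network must be for such a rule to work *wherever* the informative agents are located, and whether messages need to be discarded at all once agents use *cumulative* likelihoods.

We answer both questions.

- For a trimming rule to learn from every placement of $k$ informed agents, maximum in-degree $\Theta\big((fn/k)^{f/(f+1)}\big)$ is necessary and sufficient, with absolute constants. For the least possible value $k=2f+1$, the threshold is $(1+o(1))(f+1)^{1/(f+1)}n^{f/(f+1)}$. The lower bound also holds for every anonymous rule that can never be led to a false conclusion.
- On bidirectional networks, a rule that clips messages and uses cumulative likelihoods needs only degree $2f+1$, which no algorithm can improve. We determine its exact worst-case rate at every agent of every such network. An agent rejects a false hypothesis if and only if every minimum cut between the faulty and the informed agents leaves it on the informed side. On bounded-degree expanders the rule tolerates a linear number of faults, at the loss of proportionally many agents.

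## 1 Introduction

In non-Bayesian learning [1], agents identify an unknown state by mixing private observations with the beliefs of their neighbors. Call an agent *informed* about a pair of hypotheses if its own signals distinguish them. Without faults, the location of the informed agents is irrelevant: on a ring, one informed agent per pair is enough. This is useful because different pairs have different informed agents, and the network is often built before the observation model is known.

Su and Vaidya [2] introduced Byzantine agents into this model. Their rules trim extreme messages, and in every iteration they add the log-likelihood of all private signals seen so far. Their second rule, Pairwise Learning, succeeds when every reduced graph has a single source component and that component contains an informed agent. Vyavahare, Su and Vaidya [3] allowed several source components in the analysis of the first rule. Mitra, Richards and Sundaram [4] replaced averaging by a minimum, and Mclaughlin et al. [5] added a parameter server. All these rules trim, and their guarantees depend on where the informed agents are. To our knowledge, the cost of removing this dependence has not been studied.

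The question is related to bootstrap percolation with threshold $f+1$, whose connection to local filtering was noted by Zhang and Sundaram [6]. For degree $d$, the scale $n/d^{1+1/f}$ is known for random seeds in random graphs [7] and appears in bounds for well-chosen seeds in expanders [8]. We need the best network for the worst seeds, with faults.

Relaying messages along disjoint paths works on any $(2f+1)$-connected network [9], but it uses identifiers and routes. The rules above use neither, and we keep this feature. Bounding each neighbor's influence is an established defense in averaging and optimization, through total variation or sign dynamics [10, 11] and through clipping [12, 13]. The closest work is by Ben-Ameur, Bianchi and Jakubowicz [10]. They give cut conditions for agreement, and they compute the bias caused by stubborn agents adjacent to all others. We show that, with cumulative likelihoods, bounded influence gives exact learning, and we identify the agents that learn on an arbitrary bidirectional network.

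**Contributions:**

- We determine the degree that trimming requires, up to absolute constants for all $n$, $k$ and $f$, and with the sharp constant for $k=2f+1$ (Theorem 2).
- We replace trimming by clipping in Pairwise Learning. The new rule needs no knowledge of $f$, $n$ or the topology. We find its exact worst-case rate and an optimal attack (Theorem 3), and a polynomial finite-time bound (Corollary 1). It learns from any $2f+1$ informed agents at degree $2f+1$ (Theorem 4). For one fault, this lowers the required degree from $\sqrt{2n}$ to $3$.

The new rule can be misled when its cut condition fails. By Theorem 2, every anonymous rule that works at such low degree can be misled on some network.

**Outline:** Section 2 gives the model, and Section 3 reviews Pairwise Learning. Section 4 determines the cost of trimming. Section 5 analyzes the clipped rule, and Section 6 applies it to sparse networks. Section 7 concludes.

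## 2 Problem Formulation

*Network Model:* We use the model of [2]. The agents form a synchronous directed network $G(\mathcal V,\mathcal E)$ without self-loops, with $|\mathcal V|=n$. The set of in-neighbors of agent $i$ is $\mathcal I_i$. An unknown set $F$ of at most $f$ agents is faulty, where $f\ge1$. Faulty agents know the whole execution, may collude and randomize, and may send different messages on different links. Missing messages are replaced by a default value.

*Observation Model:* The true state $\theta^*$ belongs to a set $\Theta$ of $m$ hypotheses. In iteration $t$, agent $i$ observes a signal $s^i_t$ with law $\ell_i(\cdot|\theta^*)$, independently across agents and iterations. Signal spaces are finite and all likelihoods are positive. The cumulative log-likelihood ratio is
$$\Lambda^i_t(\theta_1,\theta_2)=\sum_{u=1}^t\log\frac{\ell_i(s^i_u|\theta_1)}{\ell_i(s^i_u|\theta_2)} .$$
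Agent $i$ is *informed* about $\{\theta_1,\theta_2\}$ if $\ell_i(\cdot|\theta_1)\ne\ell_i(\cdot|\theta_2)$. Otherwise $\Lambda^i_t(\theta_1,\theta_2)=0$ for all $t$. Let $C_0$ bound the absolute value of every one-signal log-likelihood ratio. Let $D$ be the least positive Kullback–Leibler divergence between two signal laws of one agent, so $D\le C_0$.

Each agent keeps a belief $\mu^i_t$ on $\Theta$. It *learns* if $\mu^i_t(\theta^*)\to1$ almost surely.

**Definition 1.** A network is *$k$-universal* for a rule if, whenever each pair of hypotheses has at least $k$ informed agents, all non-faulty agents learn, for every $\theta^*$, every $F$ and every faulty behavior. Faulty agents may be among the $k$.

No algorithm can serve an uninformed agent that has at most $2f$ in-neighbors, and none can work with only $2f$ informed agents. The argument is standard [9]. In both cases there is a nonempty uninformed set $X$ whose outside in-neighbors split into sets $Z_1,Z_2$ of size at most $f$. Run $X$ with two copies of $\mathcal V\setminus X$, where copy $a$ draws signals under $\theta_a$. Both copies hear $X$, and $X$ hears $Z_a$ from copy $a$. This is an execution under $\theta_1$ with $Z_2$ faulty, and also an execution under $\theta_2$ with $Z_1$ faulty.

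## 3 Pairwise Learning and Reduced Graphs

In Pairwise Learning [2], agent $i$ keeps a ratio $r^i_t(\theta_1,\theta_2)$ for each pair of hypotheses, initially zero. In each iteration it discards the $f$ largest and the $f$ smallest received ratios. It averages the rest with its own ratio and adds $\Lambda^i_t(\theta_1,\theta_2)$.

We run one instance per unordered pair, and set $r^i_t(\theta_2,\theta_1)=-r^i_t(\theta_1,\theta_2)$ and $r^i_t(\theta,\theta)=0$. Ratios are turned into beliefs by
$$\mu^i_t(\theta)\ \propto\ \exp\Big(\min_{\theta'\in\Theta}r^i_t(\theta,\theta')\Big).\tag{1}$$
If all the ratios $r^i_t(\theta^*,\cdot)$ are nonnegative, then $\theta^*$ has weight $1$ in (1), and so
$$\mu^i_t(\theta)\le\exp\big(-r^i_t(\theta^*,\theta)\big).\tag{2}$$

A (one-dimensional) *reduced graph* is obtained by deleting a set $F$ of at most $f$ agents, and then at most $f$ incoming links of each remaining agent. A *source component* is a strongly connected component that no link enters.

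**Assumption 1** ([2, Assumption 5]). Each reduced graph has exactly one source component. For every $\theta\ne\theta^*$, this component contains an agent informed about $\{\theta^*,\theta\}$.

**Theorem 1** ([2]). Under Assumption 1, Pairwise Learning satisfies $r^i_t(\theta^*,\theta)\to\infty$ almost surely, for every non-faulty $i$ and every $\theta\ne\theta^*$.

It is convenient to restate the assumption in terms of partitions.

**Definition 2.** A *barrier* is a partition $(F,K,S)$ of $\mathcal V$ such that $|F|\le f$, $S\ne\emptyset$, and each agent of $S$ has at most $f$ in-neighbors in $K$. The sets $F$ and $K$ may be empty.

Every source component is the set $S$ of a barrier. Conversely, given a barrier, delete $F$ and all links from $K$ to $S$. In the resulting reduced graph, $S$ contains a source component. Thus the second half of Assumption 1 says that the set $S$ of every barrier contains an informed agent.

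## 4 The Degree Required by Trimming

Our lower bound uses only two hypotheses, and it covers two classes of rules.

A rule is *filtering* if agents start from the uniform belief, transmit their beliefs (equivalently, their ratios), and obey the following condition. An uninformed agent whose belief has been uniform so far keeps it uniform whenever at most $f$ received beliefs are non-uniform. Such a rule may depend on the entire topology. Pairwise Learning and the resilient rule of [4] are filtering. So is the Tverberg-based rule of [2, 3], because one of the $f+1$ parts of each Tverberg partition then contains only uniform beliefs.

A rule is *anonymous* if each agent broadcasts one message per iteration and runs a program that depends only on $f$, its own likelihoods and its in-degree. Incoming links may be numbered locally. Memory, messages and randomness are unrestricted. A rule is *safe* if, on every network with at most $f$ faults, each non-faulty belief has probability zero of concentrating on a false hypothesis.

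**Theorem 2.** Let $n\ge3f+1$ and $2f+1\le k<n$.

(a) Suppose that a network with maximum in-degree $d$ is $k$-universal for a filtering rule, or for a safe anonymous rule. Then
$$d\ge\Big(\frac{fn}{ek}\Big)^{f/(f+1)} .$$
If $k=2f+1$, then also $d\ge(f+1)^{1/(f+1)}n^{f/(f+1)}$.

(b) Some network with $d\le200\,(fn/k)^{f/(f+1)}$ is $k$-universal for Pairwise Learning. If $k=2f+1$, $f$ is fixed and $n\to\infty$, one can take
$$d=(1+o(1))(f+1)^{1/(f+1)}n^{f/(f+1)} .$$

In particular, at bounded degree, trimming can fail even when a constant fraction of all agents is informed.

### 4.1 Lower Bound

**Lemma 1.** If a network has a barrier with $|F\cup K|\ge k$, then it is not $k$-universal for any filtering rule or any safe anonymous rule.

*Proof.* Let exactly the agents of $F\cup K$ be informed, and let $F$ be faulty. Against a filtering rule, $F$ always sends the uniform belief. By induction, all beliefs in $S$ stay uniform.

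Now consider an anonymous rule. Form a network $G'$ from the subgraph induced by $S\cup F$ by adding a set $F'$ of $f$ new agents. For each $i\in S$, replace its links from $K$ by links from distinct members of $F'$, keeping the local numbers. In $G'$, the agents of $S\cup F$ are uninformed. Compare two executions.

- In $G$, the state is $\theta_1$ and $F$ is faulty. The agents of $F$ ignore their links from $K$ and run the programs they would have in $G'$, on simulated signals.
- In $G'$, the state is $\theta_2$ and $F'$ is faulty. The agents of $F'$ simulate $K$, using signals drawn under $\theta_1$ and the messages broadcast by $S\cup F$. They deliver the simulated messages to $S$.

The agents of $S$ have identically distributed views in the two executions. If they learn in the first, they concentrate on a false hypothesis in the second, and the rule is not safe. $\square$

*Proof of Theorem 2(a).* By Lemma 1, every barrier has $|F\cup K|<k$. In particular $d>f$, since otherwise $(\emptyset,\mathcal V\setminus\{i\},\{i\})$ would be a barrier.

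We use Spencer's deletion argument [14]. Select each agent independently with probability $\pi=(f!/d^{f+1})^{1/f}\le1$. Then delete one agent from each selected $(f+1)$-subset of each in-neighborhood. The remaining set meets every in-neighborhood in at most $f$ agents. Its expected size is at least
$$n\pi-n\frac{d^{f+1}\pi^{f+1}}{(f+1)!}=\frac{f}{f+1}\,n\pi\ \ge\ \frac{fn}{e\,d^{1+1/f}},$$
where we used $f!\ge((f+1)/e)^f$. If the right side were at least $k$, some outcome would contain a $k$-set $K$, and $(\emptyset,K,\mathcal V\setminus K)$ would be a barrier. This proves the first bound.

Now let $k=2f+1$, and let $K$ be any set of $f+1$ agents. Suppose that $K$ has at most $f$ common out-neighbors. Extend them to an $f$-set $F$ disjoint from $K$. Then $F$, $K$ and the remaining agents form a barrier with $|F\cup K|=k$, which is impossible. Hence every $(f+1)$-set lies in at least $f+1$ in-neighborhoods, and
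$$n\binom d{f+1}\ge(f+1)\binom n{f+1}.$$
Since $\binom d{f+1}/\binom n{f+1}\le(d/n)^{f+1}$, the second bound follows. $\square$

### 4.2 Matching Networks

Covering small sets by hyperplanes is a classical method [15]. Here we must also assign listeners to the hyperplanes so that information keeps spreading, whichever agents fail.

**Lemma 2.** For every $g$, there is a network on $g$ agents with maximum in-degree at most $12g^{f/(f+1)}$ in which every barrier has $|K|\le f$. For fixed $f$ and $g\to\infty$, the maximum in-degree can be made at most $(1+o(1))(f+1)^{1/(f+1)}g^{f/(f+1)}$.

*Proof.* Put $h=f+1$. For a prime $q$, the $h$-dimensional projective space over $\mathbb F_q$ has $P_q=1+q+\dots+q^h<2q^h$ points, and equally many hyperplanes. If $g<hP_2$, then $g<4^h$ and the complete network suffices.

Otherwise let $q$ be the largest prime with $hP_q\le g$. Write $P=P_q$, and let $P'=(P-1)/q\ge h$ be the number of points on a hyperplane. Bertrand's postulate gives $g<2h(2q)^h\le(4q)^h$.

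*Construction.* The bipartite graph of non-incident points and hyperplanes is regular, so it has a perfect matching $p\mapsto H_p$. Thus $p\notin H_p$. Place the agents on the points as evenly as possible, and let $C_p$ be the class of agents at $p$. Then $h\le|C_p|\le3g/(2P)$. Fix a cyclic order of the points. Each agent of $C_p$ listens to all agents on $H_p$, and to all agents at the $h$ points preceding $p$. Its in-degree is at most
$$(P'+h)\frac{3g}{2P}\le\frac{3g}{q}\le12g^{1-1/h}.$$

*Barriers.* Suppose that a barrier has $|K|\ge h$. If $H_p$ carries $h$ agents of $K$, then $C_p$ avoids $S$. Since $|C_p|>f$, the class $C_p$ then contains an agent of $K$, and that agent is not on $H_p$. Therefore no hyperplane carries all of $K$.

It follows that $K$ has $h+1$ agents at independent points. Their $h$-subsets span $h+1$ distinct hyperplanes, so $h+1$ classes avoid $S$. One of these also avoids $F$, and hence lies inside $K$. The $h$ classes following it in the cyclic order then avoid $S$, and again one of them lies inside $K$. Continuing around the cycle gives $S=\emptyset$, a contradiction.

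*The constant.* By the prime number theorem, $hP=(1-o(1))g$. So all classes have size $h$, except for $o(P)$ classes of size $h+1$. Choose the larger classes uniformly at random. By Hoeffding's inequality for sampling without replacement [16], their number on a given hyperplane exceeds its mean, which is $o(P')$, by more than $P'^{2/3}$ with probability at most $\exp(-2P'^{1/3})$. Since $P\le P'^2$, some choice puts $o(P')$ larger classes on every hyperplane. The in-degree is then $(1+o(1))hP'=(1+o(1))g/q$. Finally, $q=(1+o(1))(g/h)^{1/h}$. $\square$

*Proof of Theorem 2(b).* Split the agents as evenly as possible into $b=\max\{1,\lfloor k/(4f)\rfloor\}$ groups. Each group has between $3f+1$ and $16fn/k$ agents. Give each group the network of Lemma 2. If $b>1$, arrange the groups in a cycle, and let every agent also listen to $2f+1$ agents of the preceding group. Since $2f+1\le6f^{f/(f+1)}$, the in-degree is at most $(192+6)(fn/k)^{f/(f+1)}$. For $k=2f+1$ we have $b=1$, and Lemma 2 gives the sharp constant.

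Consider any barrier. If a group contains $f+1$ agents of $K$, it avoids $S$ by Lemma 2. Every agent of the next group then has $f+1$ in-neighbors in $K$, so that group avoids $S$ too. This continues around the cycle and contradicts $S\ne\emptyset$. Hence $K$ has at most $f$ agents in each group.

Consequently $|F\cup K|\le(b+1)f<k$, so $S$ contains an informed agent. Next, suppose that a reduced graph has two source components, with barriers $(F,K_1,S_1)$ and $(F,K_2,S_2)$. Then $F\cup K_1\cup K_2=\mathcal V$, although this set has at most $3f$ agents in each group. This is impossible. So Assumption 1 holds, and Theorem 1 applies. $\square$

## 5 Clipped Pairwise Learning (CPL)

From now on, links are bidirectional and no agent is isolated. Let
$$w_i=|\mathcal I_i|+1\ge2,\qquad w(X)=\sum_{i\in X}w_i,\qquad W=w(\mathcal V).$$
Write $\operatorname{clip}(z)=\max\{-1,\min\{1,z\}\}$. In CPL, an agent keeps every received value, but moves it to within distance one of its own value before averaging.

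> **Algorithm 1: CPL, iteration $t\ge1$ at agent $i$, for each pair of hypotheses** (initially $r^i_0=0$)
>
> 1. Send $r^i_{t-1}$ to all neighbors, and receive $\tilde r^{\,j}_{t-1}$ from each $j\in\mathcal I_i$.
> 2. Observe $s^i_t$ and update $\Lambda^i_t$.
> 3. Set
> $$r^i_t=r^i_{t-1}+\frac1{w_i}\sum_{j\in\mathcal I_i}\operatorname{clip}\big(\tilde r^{\,j}_{t-1}-r^i_{t-1}\big)+\Lambda^i_t.\tag{3}$$

Beliefs are given by (1). An iteration costs $O(m^2|\mathcal I_i|)$ operations. The rule does not use $f$, and the results of this section hold for any number of faults.

### 5.1 Identifiability

Fix $\theta\ne\theta^*$ and write $x_i(t)=r^i_t(\theta^*,\theta)$. Split the non-faulty agents into the set $J$ of those informed about this pair and the set $U$ of the others. For disjoint sets $X$ and $Y$, let $E(X,Y)$ be the number of links between them, counting each bidirectional link once. Put $\partial(Y)=E(Y,\mathcal V\setminus Y)$.

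A *cut* is a set $Y$ with $F\subseteq Y\subseteq F\cup U$. Thus we name a cut by its faulty side. A *minimum cut* is a cut that minimizes $\partial$. For real $\lambda$, a *$\lambda$-cut* is a cut that minimizes $\partial(Y)-\lambda w(Y)$. For $i\in U$, define
$$\rho_i=\max\{\lambda:\ \text{some $\lambda$-cut does not contain } i\}.\tag{4}$$

Adding or removing $i$ changes $\partial$ by less than $w_i$. So every $\lambda$-cut contains $i$ when $\lambda\ge1$, and none does when $\lambda\le-1$. There are finitely many cuts, and each is a $\lambda$-cut for a closed set of values $\lambda$. Hence the maximum in (4) exists, and $|\rho_i|\le1$. Letting $\lambda$ decrease to $\rho_i$ shows that some $\rho_i$-cut also contains $i$.

Parametric cuts of this form are known to describe the level sets of total variation minimizers [17]. We show that they also give the learning rates of CPL under the worst attack.

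### 5.2 Convergence Results

The clipped term in (3) has absolute value less than one. Therefore
$$|x_u(t+1)-x_u(t)|\le1\quad\text{and}\quad|x_u(t)|\le t\qquad(u\in U).\tag{5}$$
Because of the cumulative likelihood, informed agents eventually rise above this range, whatever they receive.

**Lemma 3.** There is a random time $\tau$, determined by the signals alone, such that $x_j(t)\ge t+1$ for all $j\in J$ and $t\ge\tau$. With $a=D^2/(32C_0^2)$, every integer $T\ge12/D$ satisfies
$$\mathbb P(\tau>T)\le\frac{2n}{a}e^{-aT}.$$

*Proof.* Let $Z_j(t)=\sum_{u\le t}\Lambda^j_u(\theta^*,\theta)$. By (3), $x_j(t)\ge Z_j(t)-t$. Let $\tau$ be the least positive integer such that $Z_j(t)\ge2t+1$ for all $j\in J$ and $t\ge\tau$.

The variable $Z_j(t)$ is a sum of $t$ independent terms, one per signal, each of absolute value at most $C_0t$. Its mean is at least $Dt^2/2$. For $t\ge12/D$ we have $2t+1\le Dt^2/4$, so Hoeffding's inequality gives $\mathbb P(Z_j(t)<2t+1)\le e^{-at}$. Sum over $j$ and over $t\ge T$, and use $1-e^{-a}\ge a/2$. $\square$

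The next lemma is the main step. It converts a bound on the total drift of certain sets into a bound for each agent.

**Lemma 4.** Let $A\subseteq\mathcal V$, and let $y_u(t)$, for $u\in A$ and $t\ge T$, be real sequences that change by at most one per step. Call a nonempty set $X\subseteq A$ *low at time $t$* if $y_v(t)\ge y_u(t)+1$ for all $u\in X$ and $v\in A\setminus X$. Suppose that
$$\sum_{u\in X}w_u\big(y_u(t+1)-y_u(t)\big)\ge\lambda w(X)\tag{6}$$
whenever $t\ge T$ and $X$ is low at time $t$. Then for all $u\in A$ and $t\ge T$,
$$y_u(t)\ge\min_{v\in A}y_v(T)+\lambda(t-T)-W.$$

**Theorem 3.** Let $i\in U$.

(a) Almost surely, for every faulty behavior and all $t$, we have $x_i(t)\ge\rho_it-2\tau-W$.

(b) If every faulty agent reports $-t$ as its ratio for $(\theta^*,\theta)$ in iteration $t$, then $x_i(t)\le\rho_it+W$ for all $t$.

(c) If $i$ belongs to no minimum cut, then $\rho_i\ge1/W$. Otherwise $\rho_i\le0$.

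Consequently, a non-faulty agent $i$ has $r^i_t(\theta^*,\theta)\to\infty$ almost surely against every faulty behavior if and only if it belongs to no minimum cut.

*Proof.* Multiply (3) by $w_u$ and sum over $u$ in a set $X\subseteq U$. The likelihood terms vanish. The two terms of each link inside $X$ cancel, because clip is odd. Only the links leaving $X$ remain, and each contributes a number in $[-1,1]$.

(a) Let $\lambda=\rho_i$. Take a $\lambda$-cut $Y$ that does not contain $i$, and put $A=U\setminus Y$. For $X\subseteq A$, comparing $Y$ with the cut $Y\cup X$ gives
$$E\big(X,\,J\cup(A\setminus X)\big)-E(X,Y)\ge\lambda w(X).\tag{7}$$
Suppose that $t\ge\tau$ and that $X$ is low for $y=x$ at time $t$. Each link from $X$ to $A\setminus X$ contributes $+1$. So does each link from $X$ to $J$, by (5) and Lemma 3. Each link from $X$ to $Y$ contributes at least $-1$. Thus (7) implies (6). Lemma 4 with $T=\tau$ gives
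$$x_i(t)\ge-\tau+\lambda(t-\tau)-W\ge\lambda t-2\tau-W\qquad(t\ge\tau).$$
For $t<\tau$, the bound follows from (5).

(b) Let $Y$ be a $\lambda$-cut containing $i$, for any $\lambda$ for which one exists. Put $A=Y\setminus F$ and $y=-x$. For $X\subseteq A$, comparing $Y$ with the cut $Y\setminus X$ gives
$$E\big(X,\,F\cup(A\setminus X)\big)-E(X,\mathcal V\setminus Y)\ge-\lambda w(X).$$
Suppose that $X$ is low for $y$ at time $t$. Each link from $X$ to $A\setminus X$ contributes $+1$ to the left side of (6). So does each link from $X$ to $F$, because $-(t+1)\le x_u(t)-1$ for $u\in U$. Every other link contributes at least $-1$. Hence (6) holds with $-\lambda$ in place of $\lambda$. Lemma 4 with $T=0$ gives
$$x_i(t)\le\lambda t+W.\tag{8}$$
Taking $\lambda=\rho_i$ proves (b).

(c) The function $\partial$ takes integer values, and $0\le w(Y)/W\le1$. So some minimum cut is a $(1/W)$-cut. If $i$ belongs to no minimum cut, this shows that $\rho_i\ge1/W$. If $i$ belongs to one, then (8) holds with $\lambda=0$, and (a) forces $\rho_i\le0$.

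The final assertion follows from (a)–(c) for agents of $U$, and from Lemma 3 for agents of $J$. $\square$

It remains to prove Lemma 4. We maintain an inequality for all subsets at once, an idea used in adversarial load balancing by Anshelevich, Kempe and Kleinberg [18].

*Proof of Lemma 4.* Put $z_u(t)=y_u(t)-\min_{v\in A}y_v(T)-\lambda(t-T)+W$. For $X\subseteq A$, define
$$\Psi_t(X)=\sum_{u\in X}w_uz_u(t)-2\sum_{\{u,v\}\subseteq X}w_uw_v ,$$
where the last sum is over unordered pairs of distinct agents. We prove by induction on $t$ that $\Psi_t(X)\ge0$ for all $X$. Singletons then give the lemma.

At time $T$, the first sum is at least $Ww(X)$, and the subtracted term is at most $w(X)^2$. So $\Psi_T\ge0$.

Assume that $\Psi_t\ge0$, and let $X$ minimize $\Psi_{t+1}$. If $X$ is empty, we are done. Otherwise take $u\in X$ and $v\in A\setminus X$. Neither removing $u$ nor adding $v$ decreases $\Psi_{t+1}$, so
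$$z_u(t+1)\le2\big(w(X)-w_u\big),\qquad z_v(t+1)\ge2w(X).$$
Hence $y_v(t+1)-y_u(t+1)\ge2w_u\ge4$. One step earlier, this difference was at least $2$. Thus $X$ is low at time $t$, which also holds vacuously if $X=A$. By (6), $\Psi_{t+1}(X)\ge\Psi_t(X)\ge0$. $\square$

**Remark 1.** CPL needs the cumulative likelihood. Suppose that (3) used only the current signal, and let $D_j$ be the divergence of $\ell_j(\cdot|\theta^*)$ from $\ell_j(\cdot|\theta)$. By sending low values, the faulty agents would make $\sum_{i\notin F}w_ix_i(t)$ drift at rate $\sum_{j\in J}w_jD_j-\partial(F)$. This rate is negative when $\partial(F)>0$ and the signals are weak.

### 5.3 Finite-Time Analysis

The finite-time bound of [2] covers only $f=0$. For CPL, the faulty agents have no influence on $\tau$, so Theorem 3 gives a bound in the presence of faults. Call a non-faulty agent *protected* if, for every $\theta\ne\theta^*$, it belongs to no minimum cut.

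**Corollary 1.** Let $\delta\in(0,1)$ and $T=\big\lceil\max\{12/D,\ a^{-1}\log(2nm/(a\delta))\}\big\rceil$. With probability at least $1-\delta$, for every faulty behavior, every protected agent $i$, every $\theta\ne\theta^*$ and all $t$,
$$\mu^i_t(\theta)\le\exp\big(2T+W-t/W\big).$$
In particular, every protected agent learns.

*Proof.* By Lemma 3 and a union bound, with probability at least $1-\delta$ we have $\tau\le T$ for all $\theta\ne\theta^*$. The claim is trivial for $t\le W(2T+W)$. For larger $t$, Lemma 3 and Theorem 3 give $r^i_t(\theta^*,\theta)\ge t/W-2T-W>0$ for all $\theta\ne\theta^*$. Now apply (2). $\square$

For bounded degree and fixed $m$, $D$, $C_0$ and $\delta$, all protected agents therefore favor $\theta^*$ permanently after $O(n^2)$ iterations.

## 6 CPL on Sparse Networks

A network has *expansion* $\eta>0$ if $\partial(Y)\ge\eta\min\{|Y|,n-|Y|\}$ for all $Y\subseteq\mathcal V$. We use three facts about a uniformly random $d$-regular graph, for fixed $d\ge3$, fixed $L$, and $n\to\infty$ with $dn$ even.

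1. With probability tending to one, it has expansion $\eta$, for some $\eta>0$ depending only on $d$ [19].
2. With probability bounded away from zero, it has no cycle of length at most $L$ [20].
3. With probability tending to one, no set of at most $L$ vertices spans more edges than it has vertices [20].

### 6.1 The Least Possible Degree

**Theorem 4.** For every $f\ge1$ and all sufficiently large even $n$, some $(2f+1)$-regular network is $(2f+1)$-universal for CPL. For fixed $d\ge2f+3$, a random $d$-regular network is $(2f+1)$-universal for CPL with probability tending to one.

By Section 2, no algorithm can lower either the degree $2f+1$ or the number of informed agents.

*Proof.* Let $d\ge2f+1$. We seek a $d$-regular network such that
$$\partial(Y)>fd\quad\text{whenever}\quad\min\{|Y|,n-|Y|\}\ge f+1.\tag{9}$$
By symmetry, assume that $|Y|\le n/2$. Put $L=\lceil fd/\eta\rceil$. If $|Y|>L$, then (9) follows from expansion. Otherwise $f+1\le|Y|\le L$. Under fact 2, the set $Y$ spans a forest, so
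$$\partial(Y)\ge(d-2)(f+1)+2=fd+(d-2f)>fd.$$
Under fact 3, we get $\partial(Y)\ge(d-2)(f+1)$, which exceeds $fd$ when $d\ge2f+3$. So (9) holds with positive probability for $d=2f+1$, and with probability tending to one for $d\ge2f+3$.

We now show that (9) makes $F$ the only minimum cut, for every $\theta\ne\theta^*$. Let $Y\ne F$ be a cut. Its complement contains $J$, and $|J|\ge f+1$. If $|Y|\ge f+1$, then $\partial(Y)>fd\ge\partial(F)$. If $|Y|\le f$, then each agent of $X=Y\setminus F$ has at most $f-1$ neighbors in $Y$, so
$$\partial(Y)-\partial(F)=E(X,\mathcal V\setminus Y)-E(X,F)\ge|X|\,(d-2f+2)>0.$$
Thus all non-faulty agents are protected, and Corollary 1 applies. $\square$

### 6.2 A Linear Number of Faults

When the number of faults exceeds the degree, faulty agents can surround some non-faulty agents. As in almost-everywhere agreement [21, 22], the aim is then to lose only $O(|F|)$ agents.

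**Theorem 5.** Let the network have maximum degree $d$ and expansion $\eta$, and put $s=d|F|/\eta$. Suppose that $s<n/3$ and that, for each $\theta\ne\theta^*$, more than $s$ non-faulty agents are informed about $\{\theta^*,\theta\}$. Then all but at most $s$ agents are protected, whatever the value of $m$.

*Proof.* Let $Y$ be a minimum cut for some $\theta$. Then $\partial(Y)\le\partial(F)\le\eta s$. The complement of $Y$ has more than $s$ agents, so expansion gives $|Y|\le s$.

Start with $B=F$, and add to $B$ the minimum cuts for all $\theta\ne\theta^*$, one at a time. We show that $\partial(B)\le\eta s$ and $|B|\le s$ throughout. Both hold initially, since $\eta\le d$. When a minimum cut $Y$ is added, $B\cap Y$ is a cut for the same $\theta$, so $\partial(B\cap Y)\ge\partial(Y)$. Submodularity of $\partial$ gives
$$\partial(B\cup Y)\le\partial(B)+\partial(Y)-\partial(B\cap Y)\le\eta s.$$
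Also $|B\cup Y|\le2s<n-s$, so expansion gives $|B\cup Y|\le s$. Every agent outside the final set $B$ is protected. $\square$

### 6.3 Combining Clipping with Trimming

A faulty agent of large degree has much influence under CPL, so Assumption 1 does not imply that all agents are protected. The two guarantees can nevertheless be obtained together.

**Proposition 1.** Let $|F|\le f$. Run CPL and Pairwise Learning side by side, and use the sum of their ratios in (1). Then every protected agent learns. Under Assumption 1, every non-faulty agent learns.

*Proof.* Fix $\theta\ne\theta^*$. Let $y_i(t)$ be the Pairwise Learning ratio for $(\theta^*,\theta)$, and let $M(t)$ be its minimum over the non-faulty agents. By the strong law of large numbers, almost surely $\Lambda^j_t\ge Dt/2$ for all $j\in J$ and all large $t$. Every value retained in iteration $t+1$ is at least $M(t)$, so $M$ is eventually nondecreasing. Hence $x_i(t)+y_i(t)\to\infty$ at every protected agent.

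Now suppose that Assumption 1 holds. Each agent of $U$ has at least $2f+1$ neighbors, since otherwise it would form the set $S$ of a barrier by itself. So it retains its $(f+1)$-th largest received value, with weight at least $1/n$.

Let $K_0=J$. Obtain $K_{l+1}$ from $K_l$ by adding the non-faulty agents that have at least $f+1$ neighbors in $K_l$. Then $K_n$ contains every non-faulty agent, since otherwise those left over would form the uninformed set $S$ of a barrier. For large $t$, induction on $l$ gives
$$y_i(t')\ge M(t)+n^{-l}Dt/2\qquad(i\in K_l,\ t'>t+l).$$
Thus $M(t+n+1)\ge M(t)+n^{-n}Dt/2$, and $M$ grows at least quadratically. Since $x_i(t)\ge-t$ for $t\ge\tau$, the sum tends to infinity at every non-faulty agent. $\square$

## 7 Conclusion

To learn from any $2f+1$ informed agents, a trimming rule needs degree $(1+o(1))(f+1)^{1/(f+1)}n^{f/(f+1)}$, and the same is true of every safe anonymous rule. With cumulative likelihoods, it is enough to bound the influence of each link. Minimum cuts then take the place of reduced graphs, and degree $2f+1$ suffices.

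Our analysis of CPL depends on the cancellation of the two messages on a bidirectional link, and we do not know a comparable characterization for directed networks. We have also not determined the sharp constant in Theorem 2 for $k>2f+1$.

## References

1. A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi. Non-Bayesian social learning. *Games Econ. Behav.*, 2012.
2. L. Su and N. H. Vaidya. Defending non-Bayesian learning against adversarial attacks. arXiv:1606.08883, 2016.
3. P. Vyavahare, L. Su, and N. H. Vaidya. Distributed learning with adversarial agents under relaxed network condition. arXiv:1901.01943, 2019.
4. A. Mitra, J. A. Richards, and S. Sundaram. A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine-resilience. arXiv:1907.03588, 2019.
5. C. Mclaughlin, M. Ding, D. Erdogmus, and L. Su. Network fault-tolerant and Byzantine-resilient social learning via collaborative hierarchical non-Bayesian learning. arXiv:2307.14952, 2023.
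6. H. Zhang and S. Sundaram. Robustness of complex networks with implications for consensus and contagion. arXiv:1203.6119, 2012.
7. S. Janson, T. Łuczak, T. Turova, and T. Vallier. Bootstrap percolation on the random graph $G_{n,p}$. *Ann. Appl. Probab.*, 2012.
8. A. Coja-Oghlan, U. Feige, M. Krivelevich, and D. Reichman. Contagious sets in expanders. *SODA*, 2015.
9. D. Dolev. The Byzantine generals strike again. *J. Algorithms*, 1982.
10. W. Ben-Ameur, P. Bianchi, and J. Jakubowicz. Robust consensus in distributed networks using total variation. arXiv:1309.7264, 2013.
11. M. Franceschelli, A. Giua, and A. Pisano. Finite-time consensus on the median value with robustness properties. *IEEE Trans. Automat. Control*, 2017.
12. S. P. Karimireddy, L. He, and M. Jaggi. Learning from history for Byzantine robust optimization. *ICML*, 2021.
13. L. He, S. P. Karimireddy, and M. Jaggi. Byzantine-robust decentralized learning via ClippedGossip. arXiv:2202.01545, 2022.
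14. J. Spencer. Turán's theorem for $k$-graphs. *Discrete Math.*, 1972.
15. D. M. Gordon, G. Kuperberg, and O. Patashnik. New constructions for covering designs. *J. Combin. Des.*, 1995.
16. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.
17. A. Chambolle and J. Darbon. On total variation minimization and surface evolution using parametric maximum flows. *Int. J. Comput. Vis.*, 2009.
18. E. Anshelevich, D. Kempe, and J. Kleinberg. Stability of load balancing algorithms in dynamic adversarial systems. *STOC*, 2002.
19. B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.*, 1988.
20. N. C. Wormald. Models of random regular graphs. In *Surveys in Combinatorics*, 1999.
21. C. Dwork, D. Peleg, N. Pippenger, and E. Upfal. Fault tolerance in networks of bounded degree. *SIAM J. Comput.*, 1988.
22. E. Upfal. Tolerating a linear number of faults in networks of bounded degree. *Inform. Comput.*, 1994.
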